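# Beyond Root-n for a Single-Index Risk Score Across Dependent Diseases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma et al. (2017) relate $K$ diseases to one single-index score through marginal logistic models, and estimate the weights of the score at the root-$n$ rate. We ask how much better one can do when the dependence among the diseases is favorable but unknown. We treat one population, with bounded continuous covariates and a smooth increasing link. For fixed $K$, no confidence interval that is valid over the whole model can shrink faster than $(n\log n)^{-1/2}$ at any distribution. Under a generic transversality condition, some dependence structure permits this rate if and only if the curve of risks meets the convex hull of $K$ vertices of the unit cube, as it does when two risks cross. We find the exact constant and attain it with one estimator, whose intervals are valid under every dependence structure. If the link has a wide enough range, the largest information constant is $2^{K^2+o(K^2)}$. For such links, when $K^2/\log_2 n\to\chi>0$, the best exponent of $n$ in the interval length is $-\min(1+\chi,2)/2$. This last exponent is approached by intervals tailored to the distribution.

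**Some Key Words:** Correlated binary data; Generalized estimating equations; Honest confidence intervals; Semiparametric efficiency; Single-index models; Triangulations.

**Short title:** Risk Scores Beyond Root-n

## 1 Introduction

We determine how precisely the weights of a single-index risk score can be estimated from several binary outcomes whose dependence is unspecified.

The problem comes from Ma et al. (2017), who build one dietary score for many diseases. In the simplest multiple-disease form of their model, an individual has dietary components $\mathbf X=(X_0,X^{\rm T})^{\rm T}$ and disease indicators $Y=(Y_1,\dots,Y_K)^{\rm T}$. With $H$ the logistic distribution function and $m$ an unknown link,
$$
{\rm pr}(Y_k=1\mid \mathbf X)=p_k(U),\qquad p_k(u)=H\{\theta_k+\beta_km(u)\},\qquad U=X_0+X^{\rm T}\alpha. \tag{1}
$$
They obtain root-$n$ asymptotic normality, and efficiency when the diseases are conditionally independent. They do not obtain efficiency under dependence. They also recommend pooling many diseases, which raises the question of how much pooling can yield.

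To see what is at stake, suppose that two diseases arise from one uniform latent susceptibility $W$, so that $Y_k=1\{W\le p_k(U)\}$. Suppose also that the risks cross at $u_*$. The conditional mean of $Y_1-Y_2$ has nonzero slope at $u_*$, while its variance is of order $|u-u_*|$. The information about $\alpha$ then contains the divergent integral $\int du/|u-u_*|$. It is not obvious whether this can be exploited without knowing the dependence, or whether other structures do still better.

For a smooth increasing link and bounded covariates with a continuous positive density, we answer both questions. For fixed $K$, the rate $(n\log n)^{-1/2}$ is a limit for every dependence structure. For almost all intercepts, we identify when it can be reached, find the best constant, and attain it without knowledge of the dependence. We also show that this constant can be as large as $2^{K^2+o(K^2)}$, whereas independent diseases carry information of order at most $K$.

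The efficiency theory for marginal and conditional moment models concerns finite information (Liang and Zeger, 1986; Chamberlain, 1992; Ai and Chen, 2003). When the information is finite, our bound is of that classical kind. Chaganty and Joe (2004) study how binary margins restrict correlations, and Fontana and Semeraro (2018) describe the distributions with given Bernoulli margins as a polytope. De Oliveira et al. (2026) study the least informative joint experiment with given margins, which is the opposite extreme to ours. The rate $(n\log n)^{-1/2}$ is classical for a location parameter when a known density vanishes linearly (Woodroofe, 1972), and the local mechanism here is the same. Our contribution is the optimization over all dependence structures, the adaptation to an unknown one, and the growth in $K$.

Section 2 sets out the model and its geometry. Section 3 gives the estimator and the bounds for fixed $K$. Section 4 treats further covariates and many diseases, and Section 5 gives examples. Conditions and proofs are in the Appendix.

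## 2 Multiple Disease Single-Index Model

### 2.1 Model and Criteria

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^{J+1}$, $J\ge1$, and $Y\in V=\{0,1\}^K$, $K\ge2$. For identifiability, $\theta_1=0$ and $\beta_1=-1$. Let $[u_-,u_+]$ be the range of $U$. We call $p=(p_1,\dots,p_K)^{\rm T}$ on this range the *risk curve*.

A *coupling* is any conditional distribution $\pi(\cdot\mid\mathbf x)$ on $V$ that satisfies (1). Its covariance matrix is $\Sigma(\mathbf x)$. The model $\mathcal P$ allows every coupling, and every $(\alpha,\theta,\beta,m)$ satisfying Conditions (C1)–(C2) of Appendix A.2. These require a continuous positive covariate density, bounded parameters, and an increasing $C^2$ link.

Fix a unit vector $c$ and let $\psi=c^{\rm T}\alpha$. A confidence interval for $\psi$ is *honest* at level $1-\tau$ if its infimal coverage over $\mathcal P$ has lower limit at least $1-\tau$. An estimator $\widehat\psi$ is *centered* if
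$$
\liminf_{n}\inf_{P\in\mathcal P}\min\{P(\widehat\psi\ge\psi),\,P(\widehat\psi\le\psi)\}\ge1/2.
$$
Procedures may be randomized.

**Remark 1** These requirements exclude superefficiency obtained by guessing the parameter or the coupling. Subject to them, we ask how precise a procedure can be at a given $P$. The worst-case rate over $\mathcal P$ cannot beat $n^{-1/2}$, because $\mathcal P$ contains independence.

### 2.2 Walls and Information

A *basis* is a set $B$ of $K+1$ affinely independent points of $V$. A *wall* is the convex hull of $K$ affinely independent points of $V$. For $y\in B$, let $\ell_{B,y}$ be the corresponding barycentric coordinate, an affine function on $\mathbb R^K$. Let $\mathcal L$ be the set of all these functions, and write $g_\ell=\ell\circ p$ and $g_{B,y}=\ell_{B,y}\circ p$. If $p(u)\in{\rm conv}\,B$, the probabilities $g_{B,y}(u)$ define a distribution with mean $p(u)$, which we call the *simplex coupling* on $B$.

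Condition (C3) says that all zeros of the $g_\ell$ are simple and interior. It holds for almost all intercepts. Let $\mathcal U=\{u_j\}$ be the finite set of these zeros, and put $r(u)=\min\{1,{\rm dist}(u,\mathcal U)\}$. Define
$$
\gamma_j^{+}=\max_B\sum_{y\in B:\ g_{B,y}(u_j)=0}|g_{B,y}'(u_j)|,
$$
where the maximum is over bases whose convex hull contains $p(u)$ for all $u$ slightly larger than $u_j$. Define $\gamma_j^-$ in the same way from the left. Thus $\gamma_j^\pm$ is the largest rate at which disease patterns that are absent at $u_j$ can acquire probability under a simplex coupling.

Let $f_U$ be the density of $U$, $e(u)=E(X\mid U=u)$ and $Q(u)=f_U(u)\,{\rm cov}(X\mid U=u)$. With $a^{\otimes2}=aa^{\rm T}$, define
$$
\Gamma=\tfrac12\sum_j(\gamma_j^++\gamma_j^-)\,Q(u_j), \tag{2}
$$
$$
\mathcal I_n=E\big[1\{r(U)>n^{-1/2}\}\;p'(U)^{\rm T}\Sigma(\mathbf X)^{-1}p'(U)\;\{X-e(U)\}^{\otimes2}\big]. \tag{3}
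$$
The matrix $\Gamma$ does not involve the coupling. By Lemma 2 in the Appendix, it is positive definite if the risk curve meets a wall, and is zero otherwise.

Condition (C4), used only where stated, says that the coupling is a piecewise Lipschitz function of the index.

## 3 Estimating Procedure and Efficiency Bounds

The procedure combines sample splitting with a one-step correction (Bickel, 1982), and local differencing (Yatchew, 1997). It does not need to locate the walls. Put
$$
L=\log n,\qquad N=\lfloor n/L\rfloor,\qquad \zeta=n^{-1/(2J+7)},\qquad h=n^{-1/2}L^2,\qquad \lambda=hL .
$$
Set aside $J+5$ disjoint subsamples of size $N$. The remaining observations form the main sample. If a required quantity is undefined, the output is arbitrary.

**Step 1.** Using the first subsample, average $Y$ over a partition of $[0,1]^{J+1}$ into cubes of side $1/\lceil\zeta^{-2}\rceil$. Estimate the partial derivatives of $E(Y\mid\mathbf X=\mathbf x)$ by difference quotients of these averages, with step $\pm\zeta$ chosen to stay in the cube. Let $\widehat d(\mathbf x)$ be the estimated derivative in $x_0$. Estimate $\alpha_j$ by the ratio of the estimated derivatives in $x_j$ and $x_0$, for the first disease at the center of the cube.

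**Step 2.** Given a trial value $a$, divide the values of $X_0+X^{\rm T}a$ into *bins* of length $h$, and divide each bin into $\lceil n^{1/4}\rceil$ equal *cells*. Let $d_b$ be the value of $\widehat d$ at a fixed point whose trial index lies in bin $b$. Within a sample, let $\widetilde X_i$ be $X_i$ minus the average of $X$ in its cell. Given vectors $w_b\in\mathbb R^K$, write $w_i$ and $d_i$ for the values in the bin of individual $i$, and set
$$
\Pi=\sum_i(w_i^{\rm T}d_i)\widetilde X_i^{\otimes2},\qquad S=\sum_i\widetilde X_i\,w_i^{\rm T}Y_i. \tag{4}
$$
Starting from Step 1 and taking $w_b=d_b$, apply the update $a\mapsto a+\Pi^{-1}S$ to each of the next $J+3$ subsamples in turn. Call the result $\widetilde\alpha$, and use it as the trial value from now on.

**Step 3.** If bin $b$ contains at least $Nh/L$ members of the last subsample, let $\widehat\Sigma_b$ be the empirical covariance of their outcomes and set
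$$
w_b=(\widehat\Sigma_b+\lambda I)^{-1}d_b .
$$
Otherwise set $w_b=0$. If $h\sum_b|w_b|>L^2$, replace every $w_b$ by $d_b$.

**Step 4.** Compute (4) on the main sample. Let $\overline Y_i$ be the average outcome in the bin of $i$, and let $\xi$ be an independent ${\rm Normal}(0,I)$ vector. Define
$$
\widehat\alpha=\widetilde\alpha+\Pi^{-1}\{S+(n/L)^{1/2}\xi\},\qquad \widehat\sigma^2=c^{\rm T}\Pi^{-1}\widehat\Xi\,\Pi^{-1}c,
$$
$$
\widehat\Xi=\sum_i\{w_i^{\rm T}(Y_i-\overline Y_i)\}^2\widetilde X_i^{\otimes2}+(n/L)I .
$$
The term in $\xi$ keeps the studentized statistic nondegenerate under every coupling.

Our first theorem limits the rate, the second limits the constant, and the third shows that both limits are reached. Let $D(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Theorem 1** *Under (C1)–(C2) there is a constant $C$, not depending on $K$, with the following property. Let $P\in\mathcal P$ have weights $\alpha$, let $0<|\delta|\le1/C$, and suppose that $\alpha+\delta$ satisfies (C2). Then some $P_\delta\in\mathcal P$ with weights $\alpha+\delta$ has*
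$$
D(P,P_\delta)\le\min\big\{2^{K^2+CK}|\delta|^2\log(1/|\delta|),\ K^{CK}|\delta|\big\}. \tag{5}
$$
*Consequently, for fixed $K$, any $P\in\mathcal P$ and any $\epsilon_n=o\{(n\log n)^{-1/2}\}$, an honest interval of level $1-\tau$ has length at least $\epsilon_n$ with $P$-probability at least $1-2\tau-o(1)$.*

**Theorem 2** *Let $K$ be fixed, let $P$ satisfy (C1)–(C3), and let $\widehat\psi$ be centered. For every $t>0$,*
$$
\limsup_n P\big\{|\widehat\psi-\psi|<t\,(c^{\rm T}G_n^{-1}c/n)^{1/2}\big\}\le2\Phi(t)-1 \tag{6}
$$
*in each of the following cases.*

*(a) The risk curve meets a wall, the coupling is arbitrary, and $G_n=\Gamma\log n$.*

*(b) The risk curve meets no wall, the coupling is arbitrary, and $G_n$ is a certain matrix depending on neither $n$ nor the coupling.*

*(c) Condition (C4) holds and $G_n=\mathcal I_n$.*

**Theorem 3** *Let $K$ be fixed and assume (C1)–(C2).*

*(a) Uniformly over $\mathcal P$, $(c^{\rm T}\widehat\alpha-\psi)/\widehat\sigma\to{\rm Normal}(0,1)$. Hence $c^{\rm T}\widehat\alpha$ is centered and its Wald intervals are honest.*

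*(b) If $P$ satisfies (C3)–(C4), then $n\widehat\sigma^2/(c^{\rm T}\mathcal I_n^{-1}c)\to1$ in probability. Hence the bound of Theorem 2(c) is attained.*

*(c) If (C3) holds and the risk curve meets a wall, some coupling satisfying (C4) has $\mathcal I_n/\log n\to\Gamma$. Under it,*
$$
(n\log n)^{1/2}(\widehat\alpha-\alpha)\to{\rm Normal}(0,\Gamma^{-1}).
$$
*The diseases can be taken conditionally independent outside a set of index values of arbitrarily small probability.*

## 4 Generalizations

### 4.1 Further Covariates and Multiple Populations

The rate limit extends to the full model (10) of Ma et al. (2017), with fixed numbers of populations and diseases. Suppose that $X$ is bounded and that $m$ is $C^2$ on a neighborhood of a compact interval containing the index values. Suppose also that the conditional density of $U$, given the non-dietary covariates, is bounded.

Given those covariates, the risks are again functions of $U$ with two uniformly bounded derivatives. The proof of (5) uses only this and the density bound, so it applies conditionally in each population. Thus $(n\log n)^{-1/2}$, with $n$ the total sample size, remains a limit. The link need not be monotone for this conclusion.

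### 4.2 Many Diseases

The factor $2^{K^2}$ in (5) is the right one.

**Theorem 4** *Fix a covariate density, $\alpha$ and $m$ satisfying (C1)–(C2), with $m([u_-,u_+])\supset[-2,2]$. For all $(\theta,\beta)$ satisfying (C2)–(C3), $\|\Gamma\|\le2^{K^2+CK}$. As $K\to\infty$, there are such $(\theta,\beta)$, with $\beta_2=\dots=\beta_K=0$, for which*
$$
\lambda_{\min}(\Gamma)\ge2^{K^2-o(K^2)} .
$$

In this example only the first disease has a marginal risk that depends on diet. Under independence the other diseases would add nothing to (3).

When $K$ grows with $n$, the gain becomes polynomial. About $(\log_2n)^{1/2}$ diseases can bring the interval length close to $1/n$.

**Theorem 5** *Assume (C1)–(C2), let $K^2/\log_2n\to\chi\in(0,\infty)$, and put $s=\min(1+\chi,2)/2$. Fix $\eta>0$.*

*(a) Along every sequence $P_n\in\mathcal P$, an honest interval of level $1-\tau$ has length at least $n^{-s-\eta}$ with probability at least $1-2\tau-o(1)$.*

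*(b) For $\alpha$ and $m$ as in Theorem 4, there are $P_n\in\mathcal P$ with these weights and this link, and intervals whose coverage tends to one uniformly over $\mathcal P$, such that the length is at most $n^{-s+\eta}$ with $P_n$-probability tending to one.*

Unlike the procedure of Section 3, the intervals in (b) are designed for $P_n$. They show that the exponent in (a) cannot be improved.

## 5 Examples

### 5.1 Two Diseases

When $K=2$, the only walls that meet the open square are its diagonals. Suppose that $\beta_1\neq\beta_2$ and that both risks stay below $1/2$. If the risks never coincide, no coupling allows a rate faster than root-$n$. If they cross at an interior point $u_*$, then
$$
\Gamma=|\beta_1-\beta_2|\,m'(u_*)\,p_1(u_*)\{1-p_1(u_*)\}\,Q(u_*). \tag{7}
$$

### 5.2 Latent Normal Dependence

Ma et al. (2017, Section 6) simulate diseases by thresholding normal variables with common correlation $\rho$. This coupling satisfies (C4) for all $\rho\in[0,1]$. Assume (C3), that at least one pair of risks crosses, and that different pairs cross at different index values.

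For $\rho=1$ the coupling is a simplex coupling, whose probabilities are the gaps between $0$, the ordered risks, and $1$. By (A.3) below, $\mathcal I_n/\log n$ tends to the sum of the terms (7) over all crossing pairs. For $\rho<1$, $\mathcal I_n$ has a finite limit. By Fatou's lemma, the smallest eigenvalue of that limit diverges as $\rho\uparrow1$.

### 5.3 Small Average Correlations

Ma et al. report working correlations below 0.03 and therefore use working independence. Their working correlation estimates the average of the conditional correlation matrix. Under the coupling of Theorem 3(c), this average can be arbitrarily close to the identity. Yet every estimator with a nondegenerate root-$n$ limit has relative efficiency zero there. A small average correlation therefore cannot by itself certify efficiency. We do not suggest that their data have such dependence.

## 6 Discussion

When the dependence among diseases is unrestricted, the best precision for the weights is governed by the way the risk curve passes through the simplices of the cube. For fixed $K$, the information can grow by a logarithm of $n$ and no more. Its constant, however, can grow far faster than the number of diseases.

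The exact constant and its attainment are proved for one population without further covariates. Our estimator is valid under every coupling, but is shown to be efficient only under (C3)–(C4). Its tuning was chosen for the proofs, and we make no claim about its behavior in moderate samples. The examples of Section 4.2 use common diseases and extreme dependence. We leave open their analogue for rare diseases, and an adaptive version of Theorem 5(b).

## Appendix

### A.1 Some Definitions

The constants $C<\infty$ and $c_1>0$ may change from line to line. "With high probability" means with probability tending to one. The order on symmetric matrices is $\preceq$. For positive definite matrices, $F\approx G$ means $\{1-o(1)\}G\preceq F\preceq\{1+o(1)\}G$.

By Cramer's rule, every nonzero coefficient of a function in $\mathcal L$ has absolute value between $1/(K+1)!$ and $K!$. Also $|\mathcal L|\le(K+1)\binom{2^K}{K+1}\le2^{K(K+1)}/K!$.

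### A.2 Regularity Conditions

(C1) The density $f$ of $\mathbf X$ is fixed, continuous and positive on $[0,1]^{J+1}$.

(C2) There are constants $M_0$ and $M$ such that $|\alpha|<M_0$, $|\theta_k|<M$ and $|\beta_k|<M$. Let $\mathcal J$ be a fixed compact interval whose interior contains $x_0+x^{\rm T}a$ for all $\mathbf x\in[0,1]^{J+1}$ and $|a|\le M_0$. The link belongs to $C^2(\mathcal J)$, with $|m|<M$, $|m''|<M$ and $1/M<m'<M$.

(C3) For every $\ell\in\mathcal L$, each zero of $g_\ell$ in $[u_-,u_+]$ is interior and has $g_\ell'\ne0$.

(C4) The coupling depends on $\mathbf x$ only through the index, and is Lipschitz on each of finitely many intervals partitioning $[u_-,u_+]$.

Given $(\alpha,\beta,m)$, Condition (C3) holds for almost all $(\theta_2,\dots,\theta_K)$. Indeed, if $\ell$ involves only the first coordinate, it vanishes only where that coordinate is $0$ or $1$. Otherwise it involves some coordinate $k\ge2$. With the other intercepts fixed, the equation $g_\ell(u)=0$ expresses $\theta_k$ as a $C^2$ function of $u$ on an open set. Multiple zeros correspond to critical values of this function, which form a null set by Sard's theorem. Each endpoint excludes at most one more value.

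Let $Q_a$ be the analogue of $Q$ for the index $X_0+X^{\rm T}a$. The density of this index is $\int f(u-x^{\rm T}a,x)\,dx\le\sup f$. Let $\mathcal O$ be the set of $(a,u)$ with $u$ interior to the range of the index. By dominated convergence, this density and the first two conditional moments of $X$ are continuous on $\mathcal O$. Moreover $Q_a(u)$ is positive definite there, since the corresponding slice of the cube has nonempty relative interior.

### A.3 Proof of Theorem 1

Let $T$ range over the triangulations of $[0,1]^K$ with vertices in $V$. Let $\pi^T(q)$ be the distribution on $V$ given by the barycentric coordinates of $q$ in a simplex of $T$ that contains it. It has mean $q$ and is continuous in $q$. At every point, each coordinate $\pi^T_y$ agrees with $0$ or with a member of $\mathcal L$. Integrating along a segment gives
$$
\|\pi^T(q)-\pi^T(\widetilde q)\|_1\le(K+1)!\,\|q-\widetilde q\|_1. \tag{A.1}
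$$

**Lemma 1** *Every distribution on $V$ with mean $q$ is a convex combination of the $\pi^T(q)$.*

*Proof.* These distributions form a polytope. An extreme point has affinely independent support, because an affine dependence could be added to it and subtracted from it. Extend its support to a basis $B$. The placing triangulation that lists $B$ first contains ${\rm conv}\,B$ (De Loera et al., 2010, Section 4.3). For this $T$, the extreme point is $\pi^T(q)$. ∎

Write $\pi(\cdot\mid\mathbf x)=\sum_T\omega_T(\mathbf x)\pi^T\{p(u)\}$. We take the weight vector of least Euclidean norm, which is measurable. The *transport* of $\pi$ to a new mean $\widetilde p(\mathbf x)$ is $\sum_T\omega_T(\mathbf x)\pi^T\{\widetilde p(\mathbf x)\}$.

Let $P_\delta$ use the transport to $p(U+X^{\rm T}\delta)$, and put $\epsilon=J^{1/2}|\delta|$. Since $D$ is at most the $L_1$ distance, (A.1) gives the second bound in (5).

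For the first bound, put
$$
R(v)=\sum_{\ell\in\mathcal L}\frac{g_\ell'(v)^2}{|g_\ell(v)|+\epsilon^2}.
$$
Fix $T$ and $y$, and let $\phi=\pi_y^T\circ p$. This is a nonnegative Lipschitz function. Almost everywhere, $(\phi,\phi')$ equals $(0,0)$ or some $(g_\ell,g_\ell')$. Hence $\phi'^2/(\phi+\epsilon^2)\le R$ almost everywhere. Since $0\le(\phi+\epsilon^2)^{1/2}-\phi^{1/2}\le\epsilon$, the Cauchy–Schwarz inequality gives, for $|t|\le\epsilon$,
$$
\{\phi^{1/2}(u+t)-\phi^{1/2}(u)\}^2\le2\epsilon^2+\frac\epsilon2\int_{u-\epsilon}^{u+\epsilon}R(v)\,dv .
$$
The right side does not involve $T$. Sum over $y$, use the joint convexity of $D$, and integrate over $\mathbf X$. This yields
$$
D(P,P_\delta)\le2^K\epsilon^2\Big(2+\sup f\int_{\mathcal J}R\Big). \tag{A.2}
$$

Let $\Lambda(t)={\rm sign}(t)\log(1+|t|/\epsilon^2)$. For $g=g_\ell$, integration by parts gives
$$
\int_{\mathcal J}\frac{g'^2}{|g|+\epsilon^2}=\big[g'\Lambda(g)\big]_{\partial\mathcal J}-\int_{\mathcal J}g''\Lambda(g).
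$$
The functions $g$, $g'$ and $g''$ are bounded by $C(K+1)!$. Summing over $\mathcal L$, we obtain $\int_{\mathcal J}R\le2^{K^2+CK}\log(1/\epsilon)$. With (A.2), this proves (5).

Finally, moving $\alpha$ toward one of the points $\pm M_0c/2$ gives admissible $\delta$, of any small length, with $|c^{\rm T}\delta|\ge|\delta|/3$. Take $|c^{\rm T}\delta|=\epsilon_n$. The total variation distance between the two samples is at most $\{nD(P,P_\delta)\}^{1/2}\to0$. Under $P$, an honest interval therefore contains both $\psi$ and $\psi+c^{\rm T}\delta$ with probability at least $1-2\tau-o(1)$. ∎

### A.4 Proof of Theorem 2

For $u\notin\mathcal U$, define
$$
\kappa(u)=\max_{B:\,p(u)\in{\rm conv}B}\ \sum_{y\in B}\frac{g_{B,y}'(u)^2}{g_{B,y}(u)} .
$$

**Lemma 2** *Assume (C1)–(C3). For $u\notin\mathcal U$, the covariance $\Sigma$ of any distribution on $V$ with mean $p(u)$ satisfies $\|\Sigma^{-1}\|\le C/r(u)$ and $p'^{\rm T}\Sigma^{-1}p'\le\kappa(u)$. If the risk curve meets a wall, then $\Gamma$ is positive definite and $\mathcal I_n\preceq\{1+o(1)\}\Gamma\log n$. Otherwise $\Gamma=0$, and $\Sigma^{-1}$ and $\kappa$ are uniformly bounded.*

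*Proof.* Consider the simplex coupling on $B$, with covariance $\Sigma_B$, and let $d\in\mathbb R^K$. The function $z(y)=\nabla\ell_{B,y}^{\rm T}d/g_{B,y}(u)$ satisfies $Ez(Y)=0$ and $E\{Yz(Y)\}=d$. Every function on $B$ is affine, so $z(Y)=d^{\rm T}\Sigma_B^{-1}\{Y-p(u)\}$. Taking second moments,
$$
d^{\rm T}\Sigma_B^{-1}d=\sum_{y\in B}(\nabla\ell_{B,y}^{\rm T}d)^2/g_{B,y}(u). \tag{A.3}
$$
By Lemma 1, $\Sigma$ is a convex combination of the $\Sigma_B$. The map $\Sigma\mapsto d^{\rm T}\Sigma^{-1}d$ is convex, and $|g_\ell|\ge c_1r$ by (C3). The first two bounds follow.

The set of bases whose convex hull contains $p(u)$ is constant between consecutive points of $\mathcal U$. Hence $|u-u_j|\,\kappa(u)\to\gamma_j^\pm$ as $u\to u_j\pm$, and
$$
\mathcal I_n\preceq\int_{r>n^{-1/2}}\kappa Q=\Gamma\log n+o(\log n). \tag{A.4}
$$

If $p(u_j)$ is on a wall, choose a triangulation having that wall as a face. Just to the right of $u_j$, the curve lies in one simplex of this triangulation, and $p(u_j)$ lies on its boundary. Thus $\gamma_j^+>0$ by (C3), and $\Gamma$ is positive definite.

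If the curve meets no wall, it stays a positive distance from the boundary of every simplex. The denominators in (A.3) are then bounded below, and $\Gamma=0$. ∎

**Lemma 3** *Under (C1)–(C4), either $\Sigma(u)^{-1}$ is essentially bounded and $\mathcal I_n$ has a positive definite limit, or all eigenvalues of $\mathcal I_n$ are of exact order $\log n$.*

We call these the *regular* and *singular* cases.

*Proof.* If $\Sigma^{-1}$ is essentially bounded, use dominated convergence and $p_1'\ne0$. Otherwise, some one-sided limit of the coupling, at a point $u_*$, has singular covariance. Its support lies in $\{\ell=0\}$ for some $\ell\in\mathcal L$. Then $g_\ell(u_*)=0$, and ${\rm var}\{\ell(Y)\mid u\}\le C|u-u_*|$ on that side. By Cauchy–Schwarz and (C3),
$$
p'^{\rm T}\Sigma^{-1}p'\ge g_\ell'(u)^2/{\rm var}\{\ell(Y)\mid u\}\ge c_1/|u-u_*|
$$
on that side near $u_*$. This gives the lower order, and (A.4) gives the upper order. ∎

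We now prove the theorem, taking $G_n=\int\kappa Q$ in part (b). By Lemmas 2 and 3, $\mathcal I_n\preceq\{1+o(1)\}G_n$, and one of the following holds:

(i) the eigenvalues of $G_n$ are of exact order $\log n$;

(ii) they are of exact order one, and $\Sigma(\mathbf X)^{-1}$ is essentially bounded.

Put $\sigma_n^2=c^{\rm T}G_n^{-1}c/n$ and $\delta=tG_n^{-1}c/(n\sigma_n)$. Then $c^{\rm T}\delta=t\sigma_n$ and $n\delta^{\rm T}G_n\delta=t^2$.

Choose smooth, uniformly bounded functions $e_n$, with compact support in $(u_-,u_+)$, that converge locally uniformly to $e$. Let them converge slowly enough that their first two derivatives are $O(\log n)$. Our alternative has weights $\alpha+\delta$ and link $m_n(v)=m\{v-\delta^{\rm T}e_n(v)\}$. Since $m_n\to m$ in $C^2$, it satisfies (C2) for large $n$. Its risks are $p(U)+\Delta$, where
$$
\Delta=p'(U)\,\delta^{\rm T}\{X-e_n(U)\}+O(|\delta|^2\log n). \tag{A.5}
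$$

Let $F=\{r(U)>n^{-1/2}\}$ in case (i), and let $F$ be the whole space in case (ii). Define
$$
Z=1_F\,\Delta^{\rm T}\Sigma(\mathbf X)^{-1}\{Y-p(U)\}.
$$
In case (i), Lemma 2 gives $|Z|\le Cn^{1/2}|\delta|\to0$. In case (ii), $|Z|\le C|\delta|\to0$. Also $E(Z\mid\mathbf X)=0$ and $E(YZ\mid\mathbf X)=1_F\Delta$. Hence $dP^\circ=(1+Z)\,dP$ is a distribution that has the alternative risks on $F$.

Let $P^*$ agree with $P^\circ$ on $F$, and use the transport of $\pi$ to the alternative risks off $F$. Then $P^*\in\mathcal P$. In case (ii), $P^*=P^\circ$. In case (i), (A.1) gives $\|P^*-P^\circ\|_1\le C|\delta|n^{-1/2}=o(1/n)$. The total variation distance between the two samples thus tends to zero.

By (A.5), Lemma 2 and Minkowski's inequality,
$$
(nEZ^2)^{1/2}\le(n\delta^{\rm T}\mathcal I_n\delta)^{1/2}+o(1)\le t+o(1).
$$
Here we used the uniform convergence of $e_n$ near $\mathcal U$ and bounded convergence elsewhere. Along any subsequence with $nEZ^2\to v\le t^2$, the log likelihood ratio $\sum_i\log(1+Z_i)$ tends to ${\rm Normal}(-v/2,v)$ under $P$.

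We conclude as in Pfanzagl (1970). The event $\{\widehat\psi\ge\psi+t\sigma_n\}$ has probability at least $1/2-o(1)$ under $P^*$, and therefore under $P^\circ$. By the Neyman–Pearson lemma and Le Cam's third lemma, its $P$-probability is at least $1-\Phi(v^{1/2})-o(1)\ge1-\Phi(t)-o(1)$. The same argument with $-\delta$ treats the other tail and proves (6). ∎

### A.5 Proof of Theorem 3

**Lemma 4** *Take a bounded trial value $a$ and an independent sample of size $n'\in[N,n]$. Consider disjoint intervals $F$ of trial index values, with lengths between $n^{c_1-1}$ and $o(1)$. With high probability each contains at most $Cn'|F|$ individuals. Moreover, uniformly while $\{a\}\times F$ stays in a compact subset of $\mathcal O$,*
$$
\sum_{i\in F}(X_i-\overline X_F)^{\otimes2}\approx n'\int_FQ_a .
$$

*Proof.* Apply Bernstein's inequality to the sums of $1$, $X_i$ and $X_i^{\otimes2}$ over $F$. Take a union bound over the intervals, and use the continuity established in Appendix A.2. ∎

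*Part (a).* All bounds in this part are uniform over $\mathcal P$.

With high probability, each cube in Step 1 contains at least $c_1N\zeta^{2J+2}$ observations. Since $N\zeta^{2J+6}/L\to\infty$, Hoeffding's inequality shows that the averages have uniform error $O(\zeta^2)$. The difference quotients therefore have uniform error $O(\zeta)$. As $|p_1'|\ge c_1$, so does the initial estimate of $\alpha$.

Let $h'\asymp n^{-3/4}L^2$ be the cell length, and suppose that $\delta=\alpha-a=O(\zeta)$. Within a cell, $U_i-\overline U=\widetilde X_i^{\rm T}\delta+O(h')$, so
$$
p(U_i)=p(\overline U)+d_i\widetilde X_i^{\rm T}\delta+O(\zeta|\delta|+h').
$$
The $\widetilde X_i$ sum to zero in each cell, and $w_i$ is constant there. With $\varepsilon_i=Y_i-p(U_i)$, it follows that
$$
S=\Pi\delta+\sum_i\widetilde X_iw_i^{\rm T}\varepsilon_i+O\Big\{(\zeta|\delta|+h')\sum_i|w_i|\Big\}. \tag{A.6}
$$

Apply Lemma 4 to the index values within $1/4$ of the index of the center of the cube. It gives $\Pi\succeq c_1NI$ in Step 2. Each update therefore changes an error $|\delta|$ into $O(\zeta|\delta|+h')+O_p(N^{-1/2})$. Since $\zeta^{J+4}<n^{-1/2}$, with high probability
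$$
|\widetilde\alpha-\alpha|\le n^{-1/2}L=h/L. \tag{A.7}
$$

The same central bins pass the count in Step 3. They have $w_b^{\rm T}d_b\ge c_1$, and all other bins have $w_b^{\rm T}d_b\ge0$. Hence $\Pi$ is invertible in Step 4. By construction, $|w_b|\le C/\lambda$ and $h\sum_b|w_b|\le L^2$. Thus $\sum_i|w_i|\le CnL^2$, and the remainder in (A.6) is $o\{(n/L)^{1/2}\}$.

Condition on the subsamples and on all covariates. Put $v=\Pi^{-1}c$ and
$$
\Xi=\sum_i\{w_i^{\rm T}\Sigma(\mathbf X_i)w_i\}\widetilde X_i^{\otimes2}+(n/L)I .
$$
Then $v^{\rm T}\Xi v\ge|v|^2n/L$. The independent centered variables $v^{\rm T}\widetilde X_iw_i^{\rm T}\varepsilon_i$ are bounded by $C|v|n^{1/2}L^{-3}=o\{(v^{\rm T}\Xi v)^{1/2}\}$. Lindeberg's theorem gives
$$
c^{\rm T}(\widehat\alpha-\alpha)/(v^{\rm T}\Xi v)^{1/2}\to{\rm Normal}(0,1).
$$

If the residuals in $\widehat\Xi$ were the $\varepsilon_i$, the same bound and Chebyshev's inequality would give $v^{\rm T}\widehat\Xi v/v^{\rm T}\Xi v\to1$ in probability. The actual residual differs from $\varepsilon_i$ by the bin average of the errors and a term $O(h)$. Therefore
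$$
E\sum_i|w_i|^2|Y_i-\overline Y_i-\varepsilon_i|^2\le C\sum_b|w_b|^2(1+nh^3)\le\frac{CL^2}{\lambda h}=o(n/L).
$$
By Minkowski's inequality the difference is negligible. This proves (a).

*Part (b).* By Lemma 3, $\mathcal I_n$ has a bounded condition number. It thus suffices to show that $\Pi/n$ and $\Xi/n$ both equal $\mathcal I_n+o_p(\|\mathcal I_n\|)$.

We use the following comparison for distributions $\mu$ and $\nu$ on $V$:
$$
|\mu(y)-\nu(y)|\le C\{\nu(y)+\lambda\}/L\ \text{ for all }y\quad\Longrightarrow\quad{\rm cov}(\mu)+\lambda I\approx{\rm cov}(\nu)+\lambda I. \tag{A.8}
$$
To see it, write ${\rm var}_\mu(z^{\rm T}Y)=\min_t\sum_y\mu(y)(z^{\rm T}y-t)^2$ and insert the minimizer for $\nu$. Then exchange the roles of $\mu$ and $\nu$.

Let $\pi_b$ be the distribution of $Y$ given that the trial index is in $b$, and let $\Sigma_b$ be its covariance. Call a bin *retained* if it passes the count in Step 3. Such a bin has at least $c_1L^3/\lambda$ observations. By Bernstein's inequality, their empirical distribution and $\pi_b$ satisfy the premise of (A.8), for all retained bins with high probability. Hence
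$$
\widehat\Sigma_b+\lambda I\approx\Sigma_b+\lambda I,\qquad\Sigma_b\succeq E\{\Sigma(U)\mid b\}. \tag{A.9}
$$

By (A.7), individuals in bin $b$ have true index in the $h$-neighborhood $b^+$ of $b$. Let $r_b$ be the value of $r$ at the midpoint of $b$. Put $k_b=1$ in the regular case, and $k_b=1/(r_b+\lambda)$ in the singular case. Lemma 2 and (A.9) give $|w_b|\le Ck_b$. Thus $h\sum_b|w_b|=O(L)$, and the replacement at the end of Step 3 does not occur.

Bin $b$ contributes $O(hk_b)$ to $\Pi/n$. Given the subsamples, its expected contribution to $\Xi/n$ is at most $Ch\,w_b^{\rm T}\Sigma_bw_b$. This is also $O(hk_b)$, by (A.9).

Fix a small $\eta>0$. Discard the bins within $L\lambda$ of $\mathcal U$ or of a break point in (C4), and those within $\eta$ of $u_\pm$. Their contributions to $\Pi/n$, $\Xi/n$ and $\mathcal I_n$ are $O_p(\log L)$ in the singular case. In the regular case they are $O_p(\eta+L\lambda)$, with constants free of $\eta$.

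The remaining bins are all retained with high probability. For $u\in b^+$, Condition (C4) gives $|\pi(y\mid u)-\pi_b(y)|\le Ch=C\lambda/L$, and Lemma 2 gives $\lambda I\preceq(C/L)\Sigma(u)$. By (A.8) and (A.9), $\widehat\Sigma_b+\lambda I\approx\Sigma(u)$. Consequently, for all $u\in b^+$ and all $i$ in bin $b$, both $w_b^{\rm T}d_b$ and $w_b^{\rm T}\Sigma(U_i)w_b$ equal
$$
\{1+o(1)\}\,p'(u)^{\rm T}\Sigma(u)^{-1}p'(u)+O(\zeta k_b).
$$
Sum over the cells using Lemma 4, and note that $\zeta h\sum_bk_b\to0$. The remaining parts of $\Pi/n$ and $\Xi/n$ then agree with that of $\mathcal I_n$ up to $o_p(\|\mathcal I_n\|)$. Letting $\eta\downarrow0$ proves (b).

*Part (c).* On a short interval on each side of each $u_j$, use a simplex coupling that attains $\gamma_j^\pm$. Use independence elsewhere. Condition (C4) holds, and (A.3) gives $\mathcal I_n=\Gamma\log n+o(\log n)$, however short the intervals are. The limit distribution follows from (a), (b) and the Cramér–Wold device. ∎

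### A.6 Proof of Theorem 4

By Rolle's theorem, the sum of $|g_\ell'|$ over the zeros of $g_\ell$ is at most $\sup|g_\ell'|+\int|g_\ell''|\le C(K+1)!$. Summing over $\mathcal L$ in (2) gives the upper bound.

For the lower bound we count hyperplanes using random vertices. This idea goes back to Odlyzko (1988) and to the count of threshold functions by Zuev (1989). We use the theorem of Tikhomirov (2020): a uniformly random $k\times k$ matrix of signs is singular with probability $\{1/2+o(1)\}^k$.

Let $y_1,\dots,y_{K+1}$ be independent and uniform on $V$. Multiplying the rows $(1,2y_i^{\rm T}-\mathbf 1^{\rm T})$ by independent random signs gives a uniform sign matrix. The points are therefore affinely dependent with probability $\varrho_K=2^{-K+o(K)}$. The expected number of vertices in the affine hull of $y_1,\dots,y_K$ is at most $2^K\varrho_K$.

By the inequalities of Markov and Hoeffding, for large $K$ at least half of all $K$-tuples have the following three properties:

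- they are affinely independent;
- their centroid lies in $[1/4,3/4]^K$;
- their affine hull contains at most $2^{K+2}\varrho_K=2^{o(K)}$ vertices.

One hyperplane arises from at most $2^{o(K^2)}$ such tuples. Hence at least $2^{K^2-o(K^2)}$ distinct hyperplanes contain a wall with centroid in $[1/4,3/4]^K$. By symmetry, a fraction at least $1/K$ of all such hyperplanes are graphs $\{(\varphi_j(q),q):q\in\mathbb R^{K-1}\}$ of affine functions $\varphi_j$.

In each graph choose one such wall, and shrink it by the factor $1/2$ about its centroid. The result lies in $[1/8,7/8]^K$. Let $F_j$ be its projection on the last $K-1$ coordinates. The original wall projects to a nondegenerate lattice simplex, so
$$
{\rm vol}(F_j)\ge v_K:=2^{-K}/K!. \tag{A.10}
$$
By averaging, a set of $q$ of positive measure lies in at least $2^{K^2-o(K^2)}$ of the $F_j$.

Take $\beta_2=\dots=\beta_K=0$, and choose the intercepts so that $(p_2,\dots,p_K)=q$. These intercepts have absolute value at most $\log7<2<M$. For almost every $q$, Condition (C3) holds and the values $\varphi_j(q)$ are distinct.

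The risk $p_1$ covers $[1/8,7/8]$ on a fixed compact subinterval of $(u_-,u_+)$. The curve therefore meets walls at $2^{K^2-o(K^2)}$ distinct points $u_j$, at each of which $Q(u_j)\succeq c_1I$. The proof of Lemma 2 shows that $\gamma_j^+>0$ there. Every $g_\ell'$ is a coefficient of $\ell$ times $p_1'$, so $\gamma_j^+\ge c_1/(K+1)!$. Summing in (2) completes the proof. ∎

### A.7 Proof of Theorem 5

Here $K^{CK}=n^{o(1)}$ and $2^{K^2}=n^{\chi+o(1)}$. If $|\delta|\asymp n^{-s-\eta}$, then (5) gives $nD(P_n,P_\delta)\to0$. Part (a) follows as at the end of Appendix A.3.

For (b), we may assume $\eta<\min(\chi,1)$. Write $\alpha^0$ for the given weights and put $\Delta=n^{-\min(\chi,1)+\eta}$.

*The distribution.* Select $R=\lfloor v_K/\{4\Delta(K!)^2\}\rfloor$ of the graphs in Appendix A.6. Enough are available, since $R\le n^{\chi-\eta}$. The coefficients of the $\varphi_j$ are fractions with denominators at most $K!$, so unequal coefficients differ by at least $(K!)^{-2}$. For large $n$ and $j\ne k$, it follows that
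$$
{\rm vol}\{q\in[0,1]^{K-1}:|\varphi_j(q)-\varphi_k(q)|<\Delta\}\le2\Delta(K!)^2.
$$
By (A.10) and averaging, some $q$ has at least $Rv_K-2R^2\Delta(K!)^2\ge n^{-o(1)}/\Delta$ indices $j$ for which $q\in F_j$ and the values $\varphi_j(q)$ are $\Delta$-separated.

Let $p^0$ be the corresponding risk curve, and let $u_j$ be the points where it meets these walls. The intervals $\mathcal J_j=[u_j,u_j+c_1\Delta]$ are disjoint and have total length $n^{-o(1)}$.

The barycentric coordinates of $p^0(u_j)$ in its wall are at least $1/(2K)$. Complete the wall to a basis by adding a vertex on the side that the curve enters. On $\mathcal J_j$ the coordinates change by $O(K!\Delta)=o(1/K)$, so the curve stays in this simplex. Let $P_n$ use this simplex coupling on $\mathcal J_j$, and independence elsewhere.

Put $\ell_j(y)=\varphi_j(y_2,\dots,y_K)-y_1$. On $\mathcal J_j$ we have $P_n\{\ell_j(Y)\ne0\mid\mathbf X\}\le n^{o(1)}\Delta$ and $\nabla\ell_j^{\rm T}(p^0)'\ge c_1$. Both $|\nabla\ell_j|$ and $\max_V|\ell_j|$ are at most $n^{o(1)}$.

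*The interval.* Carry out Step 1 on a subsample of size $N$. Its errors are now $O(K\zeta)$ with high probability. On the other observations, use the trial value $\alpha^0$, and divide each $\mathcal J_j$ into equal cells of length $h'\asymp n^{-1+\eta/2}$. Form (4) with $w_i=\nabla\ell_j$ on $\mathcal J_j$, with $w_i=0$ elsewhere, and with $d_i=(p^0)'(X_{i0}+X_i^{\rm T}\alpha^0)$. By Lemma 4, $\Pi\succeq n^{1-o(1)}I$ with high probability. Make three checks.

1. The Step 1 estimate of $\alpha$ is within $\zeta^{1/2}$ of $\alpha^0$, and $\widehat d(\mathbf x)$ is uniformly within $\zeta^{1/2}$ of $(p^0)'(x_0+x^{\rm T}\alpha^0)$.
2. At most $n^{1+\eta/4}\Delta$ individuals have trial index in some $\mathcal J_j$ and $\ell_j(Y_i)\ne0$.
3. $|S|\le n^{\eta/4}(n\Delta)^{1/2}$.

If all three hold, report $c^{\rm T}\alpha^0\pm n^{-s+\eta}/2$. Otherwise report $[-M_0,M_0]$.

Under $P_n$ the first check holds with high probability, and so does the second, by Markov's inequality. In (A.6) we have $\delta=0$, and the noise has variance at most $n^{1+o(1)}\Delta$. The remainder is at most $n^{1+o(1)}h'\le n^{o(1)}(n\Delta)^{1/2}$. Hence the third check also holds with high probability.

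*Coverage.* Take any $P\in\mathcal P$ and put $\delta=\alpha-\alpha^0$. If Step 1 is accurate and the first check holds, the derivation of (A.6) gives
$$
S=\Pi\delta+\sum_i\widetilde X_iw_i^{\rm T}\varepsilon_i+O\{n^{1+o(1)}(\zeta^{1/2}|\delta|+h')\}.
$$
Let $\mu$ be the expectation, given the covariates, of the count in the second check. If $\mu>2n^{1+\eta/4}\Delta$, that check fails with high probability, by Chebyshev's inequality. Otherwise the noise has variance at most $n^{o(1)}\mu$, and so is $o_p\{n^{\eta/4}(n\Delta)^{1/2}\}$.

The term in $\zeta^{1/2}|\delta|$ is negligible compared with $\Pi\delta$. Thus, outside an event whose probability tends to zero uniformly over $\mathcal P$, the three checks imply
$$
|\delta|\le n^{\eta/4+o(1)}(\Delta/n)^{1/2}=n^{-s+3\eta/4+o(1)}.
$$
For large $n$ the reported interval then contains $\psi$. ∎
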